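\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uh}{\hat{u}^{\star}}
\newcommand{\fNN}{f^{\mathrm{NN}}}

\begin{document}
\title{Parameterized Convex Minorant without Continuous Selections: Universal Approximation by One Convex Program of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal approximation theorem of the parameterized convex minorant (PCM) method is extended to all continuous objective functions. The theorem of Kim and Kim assumes that the minimizers admit continuous approximate selections. That assumption is shown to be necessary whenever the PCM has a unique minimizer, and it is removed by using a max-affine PCM. A global minimizer of the new approximator is the unique solution of one convex program, which is linear if the feasible set is a polytope. For a parameter set of dimension $d$ and $m$ optimization variables, the program needs at most $m\max(d-m,0)+m+\min(d,m)+2$ learned inequalities, whatever the objective and the accuracy. A lower bound shows that this number is optimal up to $\min(d,m)+1$. For $m=1$ the exact number is $d+1$. For objectives of smoothness $\alpha\le2$ in $n$ parameters, a PCM with $m(n+1)$ inequalities and a network of size $O(\epsilon^{-n/\alpha})$ suffices for accuracy $\epsilon$, and this exponent is optimal at logarithmic depth. The best error attainable with $K$ uniquely minimized PCMs is also determined. It vanishes for every objective if and only if $K\ge d+1$.
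\end{abstract}

\section{Introduction}
In control and decision making, an objective $f(x,\cdot)$ must often be minimized again each time a parameter $x$ changes. Amortized optimization moves most of this work offline by learning either the minimizer or the objective~\cite{amos}. A learned objective is useful only if it is both accurate and easy to minimize globally.

Convex and parameterized convex networks are easy to minimize, but they approximate only objectives of the same shape~\cite{lse,pma}. Structure-preserving networks for semiconvex and quasiconvex targets were recently studied in~\cite{park}. Differences of log-sum-exp networks approximate every continuous function, but their minimization is non-convex~\cite{dlse}. Kim and Kim~\cite{pcm} combined the two requirements in the \emph{parameterized convex minorant} (PCM) method, which adds to a parameterized convex function a nonnegative gap vanishing at its minimizer. Their universal approximation theorem \cite[Theorem 4]{pcm} assumes that the minimizers of $f$ admit continuous approximate selections. This excludes a basic feature of non-convex problems: the global minimizer may jump from one well to another as $x$ varies.

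Other approaches allow such jumps by giving up the single convex optimization. Implicit policies minimize a non-convex network~\cite{florence}. Wang, Patrinos, and Bemporad~\cite{wang} learn a minimum of $K$ quasiconvex functions and solve $K$ convex programs. They give no approximation theorem, and no fixed $K$ can suffice for their model, because a quasiconvex function of one variable describes only one well. Among quantitative results, solution functions of linear programs are known to approximate smooth maps when the program may grow with the accuracy~\cite{jin}, and Pan et al.~\cite{pan} bound the memory needed to amortize convex problems.

This study proves the universal approximation theorem of the PCM method for every continuous objective, while keeping a single convex optimization. The number of constraints in that optimization depends only on the dimensions of the problem. A nearly matching lower bound on this number is proved, and the required network size is determined up to logarithmic factors. An exact error formula explains why the assumption of~\cite{pcm} cannot be removed for PCMs with unique minimizers.

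Several classical ideas are used. The value of a linear program with continuous data is known to be able to jump when constraints degenerate~\cite{wets}, and the construction relies on this effect. Colored covers are due to Ostrand~\cite{ostrand}. Counting the continuous rules needed for a discontinuous task goes back to Schwarz, Smale, and Farber (see~\cite{farber}), and a similar threshold $d+1$ occurs in replicable learning~\cite{dixon}. The size estimates adapt the polytope approximation argument of Dudley and of Bronshtein and Ivanov~\cite{dudley,bi}, together with network techniques from~\cite{yarotsky,bartlett}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} discusses limitations. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Convex analysis}
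Throughout, $X\subset\R^n$ is nonempty and compact, and $U\subset\R^m$ is compact and convex with nonempty interior, where $m\ge1$. The interior condition loses no generality, since $\R^m$ can be replaced by the affine hull of $U$. The first coordinate of $u$ is $u_1$, and $[t]_+:=\max(t,0)$. A function $g:X\times U\to\R$ is \emph{parameterized convex} if each $g(x,\cdot)$ is convex. Points of $\R^m$ are in \emph{general position} if any $m+1$ or fewer of them are affinely independent.

\subsection{Covering dimension}
\begin{definition}[Covering dimension]
The number $d=\dim X$ is the least integer such that every finite open cover of $X$ has a finite open refinement that covers each point at most $d+1$ times.
\end{definition}
One always has $d\le n$, and for a polytope $d$ is the usual dimension~\cite{engelking}.

\subsection{Parametric optimization and amortized optimization}
For a continuous objective $f:X\times U\to\R$, the optimal value and the \emph{suboptimality} are
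\[
f^\star(x):=\min_{u\in U}f(x,u),\qquad r_f(x,u):=f(x,u)-f^\star(x).
\]
Both are continuous, and $\{r_f=0\}$ is the graph of the minimizer sets. The hypothesis \cite[Assumption 1]{pcm} is the following condition, which is \emph{not} assumed here.
\begin{itemize}
\item[(S)] For each $\delta>0$, some continuous $h:X\to U$ has its graph in the $\delta$-neighborhood of $\{r_f=0\}$.
\end{itemize}

\subsection{Existing universal approximators and problem formulation}
A \emph{ReLU network} is a finite acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $[\cdot]_+$. Each output has its own node. The \emph{size} is the number of nodes and edges, and the \emph{depth} is the length of a longest path. ReLU networks are closed under linear combinations, maxima, and minima, and they are dense in the continuous functions on a compact set~\cite{pinkus}.

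A \emph{parameterized max-affine} (PMA) network is a maximum of finitely many affine functions of $u$ whose coefficients are networks in $x$. PMA networks uniformly approximate every continuous parameterized convex function~\cite{pma}.

The approximator of the PCM method~\cite{pcm} is
\begin{equation}\label{eq:pcm}
\hat f(x,u)=g(x,u)+\bigl[\fNN(x,u)-\fNN(x,\uh(x))\bigr]_+,
\qquad \uh(x)\in\argmin_{u\in U}g(x,u),
\end{equation}
where $g$ and $\fNN$ are continuous and the PCM $g$ is parameterized convex. In the EPLSE network of~\cite{pcm}, $g(x,\cdot)$ is a log-sum-exp of affine functions.

The rule that produces $\uh$ matters. If arbitrary selections were allowed, one could take $g=f^\star$ and hide the original non-convex problem in the choice of $\uh$. The goal is therefore to approximate every continuous $f$ with $\uh(x)$ given as the \emph{unique} solution of one convex program formed from the coefficients of $g$.

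\section{Main results}\label{sec:main}
The PCM is taken to be a PMA network with one piece that is constant in $u$:
\begin{equation}\label{eq:pma}
g(x,u)=b_0(x)+\max\{0,c_1(x,u),\dots,c_J(x,u)\},\qquad
c_j(x,u)=\langle a_j(x),u\rangle+b_j(x).
\end{equation}
Here the $a_j$ and $b_j$ are ReLU networks. By analogy with the PLSE+ network of~\cite{pcm}, call \eqref{eq:pma} a \emph{PMA+ network}. Every PMA network takes this form on $X\times U$ once a sufficiently low constant piece is added. Thus PMA+ networks are shape-preserving universal approximators, as the PCM method requires. The minimizer $\uh(x)$ is obtained from
\begin{equation}\label{eq:lp}
\text{minimize } u_1\quad\text{over}\quad
P(x):=\{u\in U: c_j(x,u)\le0,\ j=1,\dots,J\}.
\end{equation}
If $U$ is a polytope, this is a linear program in the original $m$ variables.

\subsection{Optimality}
If $P(x)$ is nonempty, it equals $\argmin_u g(x,u)$, so a solution of \eqref{eq:lp} is admissible in \eqref{eq:pcm}. The following facts from~\cite{pcm,qfactor} then apply.
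\begin{lemma}\label{lem:opt}
In \eqref{eq:pcm}, $\uh(x)$ minimizes $\hat f(x,\cdot)$. For any function $\hat f$, every minimizer $u$ of $\hat f(x,\cdot)$ satisfies $r_f(x,u)\le2\|\hat f-f\|_\infty$.
\end{lemma}
\begin{proof}
Both terms of \eqref{eq:pcm} are minimal at $\uh(x)$. With $e=\|\hat f-f\|_\infty$, every $u'\in U$ satisfies $f(x,u)\le\hat f(x,u)+e\le\hat f(x,u')+e\le f(x,u')+2e$.
\end{proof}

\subsection{Universal approximation theorem}
Define
\[
\underline J(d,m):=m[d-m]_++m+1,\qquad
\overline J(d,m):=\min\bigl\{m(d+1),\ \underline J(d,m)+\min(d,m)+1\bigr\}.
\]
\begin{theorem}[Universal approximation without continuous selections]\label{thm:uat}
Let $d=\dim X$. For every continuous $f:X\times U\to\R$ and every $\epsilon>0$, there are a PMA+ network $g$ with $J=\overline J(d,m)$ and a ReLU network $\fNN$ with the following properties.
\begin{itemize}
\item[(a)] For every $x\in X$, program \eqref{eq:lp} has exactly one solution $\uh(x)$.
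\item[(b)] The approximator \eqref{eq:pcm} satisfies $\|\hat f-f\|_\infty<\epsilon$.
\item[(c)] $\fNN\ge0$ and $\fNN(x,\uh(x))=0$ for all $x$. In particular, $\hat f=g+\fNN$ is continuous.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uat}.
\end{proof}
This is the conclusion of \cite[Theorem 4]{pcm} without (S), and with a number of affine pieces that is independent of $f$ and $\epsilon$. The proof also avoids the continuity of the greatest convex minorant. That property is used in~\cite{pcm}, but it can fail on the boundary of a general compact convex set~\cite{kruskal}.

\subsection{Number of constraints}
The next theorem holds for arbitrary continuous coefficients, so larger networks cannot evade it.
\begin{theorem}[Lower bound on the number of constraints]\label{thm:rows}
Suppose that $X$ contains a simplex of dimension $d\ge1$. There is a polynomial $f$ with the following property. If the $a_j$ and $b_j$ are continuous, and if for every $x$ program \eqref{eq:lp} has a unique solution $\uh(x)$ and $r_f(x,\uh(x))<1$, then $J\ge\underline J(d,m)$.
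\end{theorem}
\begin{proof}
See Appendix~\ref{app:rows}.
\end{proof}
By Lemma~\ref{lem:opt}, fewer constraints force $\|\hat f-f\|_\infty\ge1/2$. Hence, on a polytope $X$ of dimension $d\ge1$, the least value $J^\star$ of $J$ for which Theorem~\ref{thm:uat} holds satisfies
\[
\underline J(d,m)\le J^\star\le\underline J(d,m)+\min(d,m)+1\le2\underline J(d,m).
\]
For $m=1$, $\underline J=\overline J$ and $J^\star=d+1$. The count is of order $m$ as long as $d\le m$, and it grows at the rate of $m$ constraints per parameter dimension beyond that.

\subsection{Network size}
Only the coefficients of $g$ are evaluated when a minimizer is requested, so their network determines the remaining online cost. Let $X=[0,1]^n$ and $0<\alpha\le2$. Let $\mathcal F_\alpha$ be the set of continuous $f$ for which there are vectors $\xi(y,u)$ of norm at most $1$ such that
\[
|f(x,u)-f(y,u)-\langle\xi(y,u),x-y\rangle|\le\|x-y\|^\alpha
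\qquad(x,y\in X,\ u\in U).
\]
Up to scaling, this covers objectives that are H\"older continuous in $x$, or have a H\"older continuous gradient in $x$, uniformly in $u$. Only continuity is required in $u$.
\begin{theorem}[Size of the PCM]\label{thm:size}
\leavevmode
\begin{itemize}
\item[(a)] For $f\in\mathcal F_\alpha$ and $0<\epsilon<1/2$, the conclusions of Theorem~\ref{thm:uat} hold with $J=m(n+1)$ and with all coefficients of $g$ computed by a ReLU network of size at most $C(m\epsilon^{-n/\alpha}+m^2)$ and depth at most $C\log(1/\epsilon)$. The constant $C$ depends only on $n$ and $\alpha$.
\item[(b)] Let $U=[-1,1]^m$ and let $\epsilon$ be sufficiently small. Suppose that for each $f\in\mathcal F_\alpha$ some ReLU network of size at most $W$ and depth at most $L$ defines a uniquely solvable program \eqref{eq:lp}, with any $J$, such that $r_f(x,\uh(x))\le\epsilon$ on $X$. Then $WL\ge c\,\epsilon^{-n/\alpha}/\log(1/\epsilon)$, where $c>0$ depends only on $n$, $m$, and $\alpha$.
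\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}
The exponent does not involve $m$. It equals $n/2$ for twice continuously differentiable objectives, although their minimizers may jump and their optimal values may be nonsmooth. The objectives used for (b) are linear in $u$, so non-convexity does not change the exponent.

\subsection{Minorants with unique minimizers}
The training procedure of~\cite{pcm} asks that $g(x,\cdot)$ itself have a unique minimizer. Let $\mathcal A_K$ be the set of functions $\min_{k\le K}\hat f_k$, where each $\hat f_k$ has the form \eqref{eq:pcm} and its PCM has a unique minimizer for every $x$. Such a function is minimized by solving $K$ convex programs and comparing their values. Put
\[
\rho_K(f):=\inf_{h_1,\dots,h_K}\ \max_{x\in X}\ \min_{k\le K}r_f(x,h_k(x)),
\]
where the infimum is over continuous maps $h_k:X\to U$.
\begin{theorem}[Exact approximation error]\label{thm:exact}
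\leavevmode
\begin{itemize}
\item[(a)] For every continuous $f$, $\inf_{\hat f\in\mathcal A_K}\|\hat f-f\|_\infty=\rho_K(f)/2$.
\item[(b)] $\rho_1(f)=0$ if and only if $f$ satisfies \textup{(S)}.
\item[(c)] $\rho_K(f)=0$ for every continuous $f$ if and only if $K\ge\dim X+1$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}
Thus (S) describes exactly the objectives that one uniquely minimized PCM can approximate, and the flat piece of \eqref{eq:pma} is essential to Theorem~\ref{thm:uat}. Part (c) also shows the benefit of adding gap functions to a parallel model such as that of~\cite{wang}: $d+1$ programs then suffice for any number of wells.

\subsection{Implementation guidelines}
The solution of \eqref{eq:lp} can jump because constraints may vanish identically or leave a feasible set without interior. Solver tolerances therefore need care. The realization with $m(d+1)$ constraints, given in \eqref{eq:cone}, is the easier one to handle. Its constraints form $d+1$ blocks, each multiplied by a nonnegative gate. A block with a positive gate can be divided by that gate. Blocks with small gates can be discarded without affecting the suboptimality bound, provided that one block with a positive gate remains.

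For the networks of Theorem~\ref{thm:uat}, evaluating $\hat f$ requires no optimization, by (c). If a tight minorant is wanted, further pieces can be added so that $g>q-\epsilon$ for any prescribed continuous parameterized convex $q\le f$. This leaves $\uh$ unchanged, as shown at the end of Appendix~\ref{app:uat}.

\section{Examples}\label{sec:ex}
\subsection{Case 1: A double well}
Let $X=[-1,1]$, $U=[-2,2]$, and
\[
f(x,u)=(u^2-1)^2+\tfrac12x(3u-u^3).
\]
Since $\partial_uf=(u^2-1)(4u-3x/2)$, the local minimizers are $u=\pm1$, with values $\pm x$. Thus $f^\star(x)=-|x|$ and $r_f(x,0)\ge1$. Moreover, $r_f(1,u)\ge2$ for $u\ge0$, and $r_f(-1,u)\ge2$ for $u\le0$. A continuous map either vanishes somewhere or keeps its sign, so $\rho_1(f)\ge1$.

By Theorem~\ref{thm:exact}, every EPLSE network whose PCM has unique minimizers has error at least $1/2$, whatever its size. Ordinary tie-breaking does not help. A log-sum-exp function of one variable is convex and analytic, so its minimizer is unique unless it is constant. If the solver then returns the midpoint or an endpoint of $U$, the suboptimality is again at least $1$.

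In contrast, consider
\[
g(x,u)=-|x|+\gamma\max\{0,\ -1-u,\ [-x]_+(1-u)\},\qquad\gamma>0.
\]
Program \eqref{eq:lp} returns $-1$ for $x\ge0$ and $1$ for $x<0$, which is exactly optimal. If $\|\fNN-f\|_\infty\le\gamma$, then \eqref{eq:pcm} has error at most $5\gamma$.

\subsection{Case 2: Nonlinear model predictive control}
In the wing-rock problem of~\cite{pcm}, the input sequence ranges over a box with $m=5$. The parameter ranges over a box of dimension $d=3$, because the desired roll rate is fixed. By Theorem~\ref{thm:uat}, every continuous cost on these sets can be handled to any accuracy by a linear program with five variables and ten inequalities besides the input bounds. By Theorem~\ref{thm:rows}, some costs need at least six.

\section{Conclusion}\label{sec:con}
With a max-affine minorant, the PCM method approximates every continuous objective, and a global minimizer is the unique solution of one convex program of fixed size. The number of constraints was determined up to $\min(d,m)+1$, and the network size up to logarithmic factors at logarithmic depth. With uniquely minimized PCMs, exactly $d+1$ programs are needed for universality.

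These results concern expressiveness, and no training experiments are reported. For arbitrary weights, $P(x)$ may be empty, in which case $g$ has to be minimized directly. Training methods that preserve feasibility remain to be developed, and the exact value of $J^\star$ for $m\ge2$ is left open.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:uat}}\label{app:uat}
A \emph{gate} is a nonnegative ReLU network on $X$. A gate, or its index, is \emph{active} at $x$ if the gate is positive there. The first lemma is barycentric subdivision written in terms of gates.
\begin{lemma}\label{lem:chain}
Given finitely many gates $w_i$, define for each nonempty set $\sigma$ of indices the gate
\[
\beta_\sigma:=\Bigl[\min_{i\in\sigma}w_i-\max_{i\notin\sigma}w_i\Bigr]_+,\qquad\max\emptyset:=0.
\]
At each $x$, the active sets $\sigma$ consist of active indices and form a chain under inclusion. The chain is nonempty if some $w_i$ is active.
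\end{lemma}
\begin{proof}
One has $\beta_\sigma(x)>0$ exactly when $\sigma=\{i:w_i(x)\ge t\}$ for some $t>0$.
\end{proof}

\begin{definition}[Gate system]
An \emph{$\eta$-gate system with $K$ colors} is a finite family of gates $w_v$, colors $k_v\in\{1,\dots,K\}$, and points $p_v\in U$ with distinct first coordinates, such that at every $x\in X$:
\begin{itemize}
\item[(G1)] some index is active, and the active indices have distinct colors;
\item[(G2)] $r_f(x,p_v)<\eta$ for every active $v$.
\end{itemize}
The system is \emph{ordered} if the points are in general position and $(p_v)_1>(p_{v'})_1$ whenever $v,v'$ are active at a common point and $k_v<k_{v'}$.
\end{definition}

\begin{lemma}\label{lem:gates}
For every continuous $f$ and $\eta>0$, there is an ordered $\eta$-gate system with $d+1$ colors.
\end{lemma}
\begin{proof}
The open sets $\{x:r_f(x,q)<\eta/2\}$, $q\in\inter U$, cover $X$. Hence there are an open cover $V_1,\dots,V_N$ that covers each point at most $d+1$ times and points $q_i\in\inter U$ with $r_f(\cdot,q_i)<\eta/2$ on $V_i$.

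Put $\phi_i=\min\{1,\dist(\cdot,X\setminus V_i)\}$, where the distance to the empty set is infinite. By compactness, $\max_i\phi_i\ge3\tau$ on $X$ for some $\tau>0$. Choose ReLU networks $\psi_i$ with $\|\psi_i-\phi_i\|_\infty<\tau$. The gate $[\psi_i-\tau]_+$ vanishes outside $V_i$, and at each point at least one of these gates is active.

Apply Lemma~\ref{lem:chain} to them and keep the $\beta_\sigma$ with $|\sigma|\le d+1$, since the others vanish on $X$. Give $\sigma$ the color $|\sigma|$. Then (G1) holds. Let $i(\sigma)\in\sigma$ minimize $(q_i)_1$, and put $p_\sigma=q_{i(\sigma)}-t|\sigma|e_1$, where $e_1$ is the first unit vector. For small $t>0$, these points lie in $\inter U$, and $r_f(x,p_\sigma)<3\eta/4$ for active $\sigma$ by uniform continuity. Also, $\sigma\subsetneq\sigma'$ implies $(p_\sigma)_1>(p_{\sigma'})_1$. A sufficiently small generic perturbation preserves these strict inequalities and (G2), and it gives general position and distinct first coordinates.
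\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uat}]
Put $\eta=\epsilon/4$ and take the system of Lemma~\ref{lem:gates}. Steps 1 and 2 give two lists of constraints, one for each term in the definition of $\overline J$. For each list, it is shown that
\begin{equation}\label{eq:goal}
\text{at every $x$, program \eqref{eq:lp} has a unique solution, equal to $p_v$ for some active $v$.}
\end{equation}
All coefficients will be linear combinations of gates, and hence ReLU networks.

\textbf{(Step 1)} Choose an $(m-1)$-simplex in the hyperplane $\{z_1=1\}$ that contains the finitely many points $(p_v-p_{v'})/(p_v-p_{v'})_1$, $v\ne v'$. Its vertices are linearly independent. Let $R$ be the inverse of the matrix having them as columns. The convex cone $\mathcal C=\{z:Rz\ge0\}$ then satisfies
\begin{equation}\label{eq:order}
z_1>0\ \text{ for }z\in\mathcal C\setminus\{0\},\qquad
p_v+\mathcal C\subset p_{v'}+\mathcal C\ \text{ if }(p_v)_1>(p_{v'})_1.
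\end{equation}
For a color $k$, consider the block of $m$ constraints
\begin{equation}\label{eq:cone}
\sum_{v:\,k_v=k}w_v(x)\,R(p_v-u)\le0.
\end{equation}
If no index of color $k$ is active, the block imposes nothing. Otherwise exactly one such $v$ is active, and the block says $u\in p_v+\mathcal C$.

Impose these blocks for any set of colors of which at least one is active. By \eqref{eq:order}, the feasible set is $U\cap(p_v+\mathcal C)$, where $v$ maximizes $(p_v)_1$ among the active indices of those colors. The unique minimizer of $u_1$ on this set is $p_v$. Using all colors gives \eqref{eq:goal} with $m(d+1)$ constraints. This step does not need the system to be ordered.

\textbf{(Step 2)} Let $\kappa=\min(d,m)+1$. Keep \eqref{eq:cone} for $k>\kappa$, and replace the other blocks as follows. Apply Lemma~\ref{lem:chain} to the gates $w_v$ with $k_v\le\kappa$, obtaining new gates $\beta_\sigma$. Keep only the sets $\sigma$ whose members have distinct colors, since no other set is ever active.

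For such a set, $|\sigma|\le m+1$, so the points $p_v$, $v\in\sigma$, are affinely independent. Let $A_\sigma$ be their affine hull and $\pi_\sigma$ the orthogonal projection onto $A_\sigma$. Let $\lambda_{\sigma,k}(u)$ be the barycentric coordinate of $\pi_\sigma(u)$ at the vertex of color $k$, or zero if there is no such vertex. These maps are affine in $u$. Define
\[
E(x,u)=\sum_\sigma\beta_\sigma(x)\,(u-\pi_\sigma(u))\in\R^m,\qquad
\Lambda_k(x,u)=\sum_\sigma\beta_\sigma(x)\,\lambda_{\sigma,k}(u),
\]
and impose the $m+1+\kappa$ constraints
\begin{equation}\label{eq:simplex}
E_i\le0\quad(1\le i\le m),\qquad-\sum_{i=1}^mE_i\le0,\qquad-\Lambda_k\le0\quad(1\le k\le\kappa).
\end{equation}
The first $m+1$ of them say that $E=0$.

Fix $x$. If no color $k\le\kappa$ is active, \eqref{eq:simplex} imposes nothing, and Step 1 gives \eqref{eq:goal}. Otherwise let $\sigma_0$ be the smallest active set, and take $q\in A_{\sigma_0}$. Since $A_{\sigma_0}\subset A_\sigma$ for all active $\sigma$,
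\[
\langle E(x,u),u-q\rangle=\sum_\sigma\beta_\sigma(x)\,\|u-\pi_\sigma(u)\|^2 .
\]
It follows that $E(x,u)=0$ if and only if $u\in A_{\sigma_0}$. On $A_{\sigma_0}$, uniqueness of barycentric coordinates gives $\lambda_{\sigma,k}=\lambda_{\sigma_0,k}$ for every active $\sigma$ and every $k$. Thus $\Lambda_k$ is a positive multiple of $\lambda_{\sigma_0,k}$ there, and the solution set of \eqref{eq:simplex} is the simplex $\conv\{p_v:v\in\sigma_0\}\subset U$.

Because the system is ordered, \eqref{eq:order} places this simplex in $p_{v'}+\mathcal C$ for every active $v'$ of color greater than $\kappa$. Hence the simplex is $P(x)$. Its vertices have distinct first coordinates, which proves \eqref{eq:goal}. The number of constraints is
\[
m(d+1-\kappa)+m+1+\kappa=\underline J(d,m)+\min(d,m)+1.
\]

\textbf{(Step 3)} Take the shorter list, and scale it by a positive constant so that $c_j\le\eta$ on $X\times U$. Statement (a) follows from \eqref{eq:goal}, and (G2) gives $r_f(x,\uh(x))<\eta$. Choose ReLU networks $b_0$ and $F$ with $\|b_0-f^\star\|_\infty<\eta$ and $\|F-f\|_\infty<\eta$. Define $g$ by \eqref{eq:pma}, and put
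\[
\fNN=[F-b_0-3\eta]_+ .
\]
At $(x,\uh(x))$ one has $F-b_0<r_f+2\eta<3\eta$. This proves (c), and therefore
\[
\hat f=(g-b_0)+\max\{b_0,F-3\eta\}.
\]
The first term lies in $[0,\eta]$. The second lies strictly between $f-4\eta$ and $f+\eta$. By continuity and compactness, $\|\hat f-f\|_\infty<4\eta=\epsilon$.
\end{proof}

To obtain the tight minorant mentioned in Section~\ref{sec:main}, take $\eta=\epsilon/6$ instead, and choose a PMA network $\hat q$ with $\|\hat q-q\|_\infty<\eta$. Put $g'=\max\{g,\hat q-3\eta\}$. Then $q-4\eta<g'<f+2\eta$. At $(x,\uh(x))$ one has $\hat q-3\eta<f-2\eta<b_0$, so $\uh(x)$ satisfies the added constraints and remains the unique solution. Choose a ReLU network $G$ with $\|G-g'\|_\infty<\eta$, and use $\fNN=[F-G-4\eta]_+$. It vanishes at $(x,\uh(x))$, where $g'=b_0$. Finally, $g'+\fNN$ is within $\eta$ of $\max\{g',F-4\eta\}$, and hence within $6\eta$ of $f$.

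\section{Proof of Theorem~\ref{thm:rows}}\label{app:rows}
Let $\Delta\subset X$ be a $d$-simplex with barycentric coordinates $\mu_0,\dots,\mu_d$, extended affinely to $\R^n$. Topological notions for subsets of $\Delta$ are relative to $\Delta$. The Knaster--Kuratowski--Mazurkiewicz (KKM) theorem~\cite{kkm} states that closed sets $F_0,\dots,F_d$ have a common point if each face of $\Delta$ is covered by the sets indexed by its vertices. The following consequence produces $d$ nested jumps.

\begin{lemma}\label{lem:kkm}
Let $t:\Delta\to\{0,\dots,d\}$ have closed sublevel sets and satisfy $\mu_{t(x)}(x)>0$ for all $x$. Put $A_j=\{t=j\}$, $Z_d=A_d$, and $Z_j=A_j\cap\overline{Z_{j+1}}$ for $j<d$. Then $Z_0\ne\emptyset$.
\end{lemma}
\begin{proof}
By downward induction, we construct open sets $V_j$ with $A_j\subset V_j\subset\{\mu_j>0\}$ such that $W_j=V_j\cap\dots\cap V_d$ satisfies
\begin{equation}\label{eq:ind}
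\overline{W_j}\cap\{t<j\}\subset\overline{Z_j},\qquad\text{and}\qquad W_j=\emptyset\ \text{ if }Z_j=\emptyset.
\end{equation}
The set $V_d=A_d$ is open and has these properties.

Let $j<d$. By \eqref{eq:ind} for $j+1$, no point of $A_j\setminus Z_j$ lies in $\overline{W_{j+1}}$. For each $y\in A_j$, choose an open ball $D_y\subset\{\mu_j>0\}$ centered at $y$, with radius at most half the distance from $y$ to the closed set $\{t<j\}$. If $y\notin Z_j$, also require $D_y\cap W_{j+1}=\emptyset$. Put $V_j=\bigcup_{y\in A_j}D_y$. Then $W_j\subset\bigcup_{y\in Z_j}D_y$, which gives the second property. If $t(z)<j$ and $w\in D_y$, the bound on the radius gives $\|y-z\|\le2\|w-z\|$. This proves the first property.

The sets $V_j$ cover $\Delta$, so there is a closed cover with $F_j\subset V_j$. Since $F_j\subset\{\mu_j>0\}$, the KKM theorem applies. Hence $W_0\ne\emptyset$, and so $Z_0\ne\emptyset$.
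\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Put $s=[d-m]_+$. Then $s<d$ and $\underline J(d,m)=m(s+1)+1$.

\textbf{(Step 1)} Choose closed balls $B_0,\dots,B_d\subset\inter U$, with centers $p_j$, whose projections onto the first axis are disjoint and in increasing order. If $d\ge m$, require in addition that for every choice of $q_i\in B_i$:
\begin{itemize}
\item[(B1)] $q_s,\dots,q_d$ are affinely independent;
\item[(B2)] $B_{j+1}\subset\inter\conv\{q_j,q_{s+1},\dots,q_d\}$ for $0\le j<s$.
\end{itemize}
To arrange this, take an $m$-simplex in $\inter U$ whose vertices $p_0,p_{s+1},\dots,p_d$ have strictly increasing first coordinates. Place $p_1,\dots,p_s$ in this order, close to $p_0$, on the segment from $p_0$ to the barycenter of the opposite facet. Then take the radii sufficiently small.

Let $\theta_j:U\to[0,1]$ be continuous, equal to $1$ at $p_j$, and zero outside $B_j$. Define
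\[
f_0(x,u)=-\sum_{j=0}^d\theta_j(u)\min\{1,(d+1)\mu_j(x)\},
\]
and let $f$ be a polynomial with $\|f-2f_0\|_\infty\le1/2$.

Consider a program as in the theorem. Since $2r_{f_0}\le r_f+1$, one has $r_{f_0}(x,\uh(x))<1$. On $\Delta$, $f_0^\star=-1$, so $f_0(x,\uh(x))<0$. Hence $\uh(x)\in B_{t(x)}$ for a unique index $t(x)$, and $\mu_{t(x)}(x)>0$.

The map $P$ has a closed graph. If $x_l\to x$ and $t(x_l)\le j$, then $P(x)$ therefore meets $B_0\cup\dots\cup B_j$, and minimality of the first coordinate gives $t(x)\le j$. Thus Lemma~\ref{lem:kkm} applies. Since $Z_j\subset\overline{A_i}$ for all $i\ge j$, the closed graph also shows that
\begin{equation}\label{eq:meets}
P(x)\text{ meets each of }B_j,\dots,B_d\quad\text{whenever }x\in Z_j.
\end{equation}

\textbf{(Step 2)} Let $S(x)$ be the set of $i$ for which $c_i(x,\cdot)$ is not identically zero. Two facts are needed.

First, for $x\in\Delta$, the unique solution $\uh(x)$ is an extreme point of $P(x)$ and lies in $\inter U$. Hence $m$ constraints with linearly independent gradients vanish at $\uh(x)$, and they belong to $S(x)$.

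Second, let $Q\subset\inter P(x)$ be nonempty and compact. A nonzero affine function that is nonpositive on an open set is negative there. By continuity of the coefficients,
\begin{equation}\label{eq:slack}
c_i(x',\cdot)<0\text{ on }Q\quad\text{for all }i\in S(x)\text{ and all }x'\text{ near }x.
\end{equation}

We now find $x_j\in Z_j$ with $|S(x_j)|\ge m(j+1)$ for $j=0,\dots,s$. Any $x_0\in Z_0$ works, by the first fact. Given $x_j$ with $j<s$, \eqref{eq:meets} and (B2) give $B_{j+1}\subset\inter P(x_j)$. Choose $x_{j+1}\in Z_{j+1}$ so close to $x_j$ that \eqref{eq:slack} holds with $Q=B_{j+1}$. The constraints in $S(x_j)$ are then negative at $(x_{j+1},\uh(x_{j+1}))$. They therefore belong to $S(x_{j+1})$ and differ from the $m$ constraints that the first fact provides at $x_{j+1}$. Hence $|S(x_{j+1})|\ge|S(x_j)|+m$.

\textbf{(Step 3)} Suppose that $J\le m(s+1)$. Then equality holds, and $S(x_s)$ contains every constraint. The set $P(x_s)$ has nonempty interior. For $d\ge m$, this follows from \eqref{eq:meets} and (B1). For $d<m$, there are just $J=m$ constraints, which have independent gradients and vanish at a point of $\inter U$.

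Choose $u\in\inter P(x_s)$ so close to $\uh(x_s)\in B_s$ that $u_1$ is smaller than every first coordinate in $B_{s+1}$. By \eqref{eq:slack}, $u\in P(x')$ for all $x'$ near $x_s$. Thus $t\le s$ near $x_s$, which contradicts $x_s\in\overline{Z_{s+1}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}
The following lemma adapts the argument of~\cite{dudley,bi} to the optimal value function.
\begin{lemma}\label{lem:dict}
Let $f\in\mathcal F_\alpha$, $0<\zeta<1$, and $M=\zeta^{1-2/\alpha}$. There are $N\le C_n\zeta^{-n/\alpha}$ affine functions $\ell_i$ and points $u^i\in U$ such that, for all $x\in X$,
\[
\bigl|M\|x\|^2+\min_i\ell_i(x)-f^\star(x)\bigr|\le\tfrac32\zeta,
\]
and $r_f(x,u^i)\le\frac52\zeta$ whenever $i$ attains the minimum.
\end{lemma}
\begin{proof}
Put $\delta=\zeta^{1/\alpha}$, so that $M\ge1$ and $M\delta^2=\zeta$. Considering $t\le\delta$ and $t>\delta$ separately gives $t^\alpha\le\zeta+Mt^2$ for $t\ge0$. For $y\in X$, choose a minimizer $u^y$ of $f(y,\cdot)$, and put
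\[
\xi_y=\xi(y,u^y),\qquad z_y=2y-\frac{\xi_y}{2M},\qquad
q_y(x)=f^\star(y)+\langle\xi_y,x-y\rangle+M\|x-y\|^2 .
\]
Then
\begin{equation}\label{eq:upper}
f^\star(x)\le f(x,u^y)\le q_y(x)+\zeta .
\end{equation}
With $a=x-y$, direct expansion gives
\[
\bigl(q_y(x)-f^\star(x)\bigr)+\bigl(q_x(y)-f^\star(y)\bigr)
=2M\langle z_x-z_y-a,a\rangle\le\tfrac M2\|z_x-z_y\|^2 .
\]
The second summand on the left is at least $-\zeta$, by \eqref{eq:upper}. Hence $q_y(x)\le f^\star(x)+\frac32\zeta$ whenever $\|z_x-z_y\|\le\delta$.

All $z_y$ lie in $[-1/2,5/2]^n$. They therefore contain a $\delta$-net $z_{y_1},\dots,z_{y_N}$ with $N\le C_n\delta^{-n}$. Take $\ell_i(x)=q_{y_i}(x)-M\|x\|^2$ and $u^i=u^{y_i}$. Both claims follow from the last estimate and \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
Put $\eta=\epsilon/4$ and $\zeta=\eta/4$, and apply Lemma~\ref{lem:dict}. Implicit constants depend only on $n$ and $\alpha$. The definition of $\mathcal F_\alpha$ gives
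\[
|r_f(x,u)-r_f(y,u)|\le2\bigl(\|x-y\|+\|x-y\|^\alpha\bigr).
\]
Choose $h=2^{-H}$, with a positive integer $H=O(\log(1/\epsilon))$, so that the right side is at most $\zeta/2$ when $\|x-y\|\le\sqrt n\,h$.

\textbf{(Step 1)} For $k=1,\dots,n+1$, let $G_k=h(\mathbb Z+k/(n+1))$. Put $\tau=h/(2n+2)$ and
\[
\omega_k(x)=\Bigl[\min_{l\le n}\dist(x_l,G_k)-\tau/2\Bigr]_+\in[0,1].
\]
Each coordinate of $x$ is at distance less than $\tau$ from at most one of the $n+1$ grids. Hence some $\omega_k(x)$ is positive.

For $t\in[0,1]$, put $\varrho_0=(t+h-kh/(n+1))/2\in[0,1)$. This affine map takes $G_k$ to $2^{-H-1}\mathbb Z$. The distance from $\varrho_0$ to the latter set is $2^{-H-2}$ times the $(H+2)$-fold iterate of the tent map $\varrho\mapsto\min(2\varrho,2-2\varrho)$ at $\varrho_0$. Thus $\omega_k$ is a network of size $O(H)$.

If $\dist(t,G_k)>\tau/2$, the recursion
\[
\chi_l=\min\bigl\{1,\ \tfrac4\tau[\varrho_{l-1}-\tfrac12]_+\bigr\},\qquad
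\varrho_l=2\varrho_{l-1}-\chi_l\qquad(1\le l\le H+1)
\]
computes the first $H+1$ binary digits of $\varrho_0$ exactly, because $|\varrho_{l-1}-\frac12|>\tau/4$ at each stage. The largest point of $G_k$ below $t$ is an affine function of these digits. Round each coordinate in this way and apply $[\cdot]_+$. The result is a network $Y_k$ of size $O(H)$ that maps $\{\omega_k>0\}$ into a finite subset of $X$ and satisfies $\|Y_k(x)-x\|\le\sqrt n\,h$ there.

\textbf{(Step 2)} Let $\tilde\ell_i=\ell_i+i\nu$ with $\nu>0$ sufficiently small. At each point of the finite sets just obtained, the index minimizing $\tilde\ell_i$ is then unique and also minimizes $\ell_i$. By finiteness, all other values exceed the minimum by at least some common $\mu>0$. Define
\[
w_{k,i}(x)=\Bigl[\omega_k(x)-\mu^{-1}\Bigl(\tilde\ell_i(Y_k(x))-\min_j\tilde\ell_j(Y_k(x))\Bigr)\Bigr]_+ .
\]
This gate is active exactly when $\omega_k(x)>0$ and $i$ is the minimizing index at $Y_k(x)$. In that case $r_f(x,u^i)\le\frac52\zeta+\frac12\zeta=3\zeta$. Give $(k,i)$ the color $k$ and a point $p_{k,i}\in U$ sufficiently close to $u^i$, choosing distinct first coordinates. This is an $\eta$-gate system with $n+1$ colors. If the minima are computed by binary trees, all gates together have size $O(N+H)$ and depth $O(\log N+H)$.

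\textbf{(Step 3)} The function $t^2$ on $[0,1]$ is approximated within $\gamma<1/2$ by a ReLU network of size $O(\log(1/\gamma))$ \cite[Proposition 2]{yarotsky}. With $\gamma=\zeta/(nM)$, Lemma~\ref{lem:dict} gives a network $b_0$ such that $\|b_0-f^\star\|_\infty\le\frac52\zeta<\eta$. It has size $O(N+\log(1/\epsilon))$ and depth $O(\log(1/\epsilon))$. Now apply Steps 1 and 3 of Appendix~\ref{app:uat} with this $b_0$ and these gates. Forming the coefficients of \eqref{eq:cone} adds $O(mN+m^2)$ to the size and a constant to the depth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Fix a smooth function $\varphi$ supported in the open unit ball, with $\varphi(0)=1$. For small $\delta$, choose $N\asymp\delta^{-n}$ points $x^i\in X$ at mutual distances at least $2\delta$. For $\sigma\in\{-1,1\}^N$, put
\[
f_\sigma(x,u)=c_0\delta^\alpha u_1\sum_i\sigma_i\,\varphi\bigl((x-x^i)/\delta\bigr).
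\]
The supports are disjoint, so the $x$-derivatives of order $j\le2$ are $O(c_0\delta^{\alpha-j})$. Hence $f_\sigma\in\mathcal F_\alpha$ for a small constant $c_0>0$, with $\xi=0$ if $\alpha\le1$ and $\xi=\nabla_xf_\sigma$ otherwise.

Choose $\delta$ so that $c_0\delta^\alpha=2\epsilon$. Then $r_{f_\sigma}(x^i,u)=2\epsilon(1+\sigma_iu_1)$. For a program with suboptimality at most $\epsilon$, it follows that $\sigma_i=1$ if and only if $P(x^i)$ meets $\{u_1\le0\}$. All $2^N$ outcomes of these feasibility tests must therefore occur.

The outcomes are counted as in~\cite{bartlett}. We may assume $L\le W<N$. Below, $C$ denotes constants depending only on $n$ and $m$. By Warren's bound, $T$ polynomials of degree at most $D\ge1$ in $W$ variables have at most $(22TD)^W$ sign patterns in $\{-,0,+\}^T$~\cite{warren,gj}.

There are at most $N^{CW}$ network graphs, including the choices of activations and outputs. Fix one, and apply the bound to the inputs of its activations at the points $x^i$, one layer at a time. This divides the weight space into at most $(22NWL)^{WL}$ classes. On each class, all outputs at all $x^i$ are polynomials of degree at most $L$ in the weights.

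Each test involves at most $W+2m+1$ affine inequalities in $\R^m$. By Helly's theorem, it is decided by the subsystems of $m+1$ inequalities. By the Tarski--Seidenberg theorem, feasibility of such a subsystem is decided by the signs of finitely many polynomials in its coefficients, and these polynomials depend only on $m$. One more application of Warren's bound gives at most $N^{CW}$ outcomes per class. Altogether $2^N\le N^{CWL}$, so $WL\ge cN/\log N$. Since $N\asymp\epsilon^{-n/\alpha}$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
(a) Let $\hat f\in\mathcal A_K$. The unique minimizers $\uh_k$ of its PCMs have closed graphs and values in a compact set, so they are continuous. At each $x$, one of them minimizes $\hat f(x,\cdot)$. Lemma~\ref{lem:opt} gives $\rho_K(f)\le2\|\hat f-f\|_\infty$.

Conversely, take continuous $h_1,\dots,h_K$, and put $\rho=\max_x\min_kr_f(x,h_k(x))$. For $\gamma>0$, use $\fNN=f$ and
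\[
g_k(x,u)=f(x,h_k(x))-\rho/2+\gamma\|u-h_k(x)\|^2 .
\]
Then $\hat f_k(x,u)=\max\{f(x,u),f(x,h_k(x))\}-\rho/2+\gamma\|u-h_k(x)\|^2$. Since $\min_kf(x,h_k(x))\le f(x,u)+\rho$,
\[
-\rho/2\le\min_k\hat f_k-f\le\rho/2+\gamma\operatorname{diam}(U)^2 .
\]
Let $\gamma\to0$ and take the infimum over the $h_k$. The same infimum is obtained with networks. Indeed, $f$, $h_k$, and $f(\cdot,h_k(\cdot))$ can be replaced by uniform approximations, and the new minimizer of $g_k$, which is the projection of the approximate $h_k$ onto $U$, converges uniformly to $h_k$.

(b) Condition (S) implies $\rho_1(f)=0$ by uniform continuity of $r_f$. Conversely, the compact sets $\{r_f\le t\}$ decrease to $\{r_f=0\}$ as $t\downarrow0$, so they eventually lie in any given neighborhood of that set. If $\rho_1(f)=0$, each of them contains the graph of a continuous map.

(c) Take an $\eta$-gate system with $d+1$ colors from Lemma~\ref{lem:gates}, and put $\tau=\min_x\max_vw_v(x)>0$. The closed sets $\{w_v\ge\tau\}$ cover $X$, and those of one color $k$ are disjoint. Define $h_k=p_v$ on each of them, extend $h_k$ to $X$ by Tietze's theorem, and project onto $U$. By (G2), $\rho_{d+1}(f)\le\eta$. Since $\eta$ is arbitrary, $\rho_K(f)=0$ for $K\ge d+1$.

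Conversely, suppose that $\rho_K$ vanishes for all continuous objectives, and let $O_1,\dots,O_N$ be an open cover of $X$. Choose continuous $\phi_i:X\to[0,1]$ vanishing outside $O_i$, with $\max_i\phi_i=1$ everywhere. Choose continuous $\theta_i:U\to[0,1]$ with disjoint supports and maximum value $1$. The objective $f(x,u)=-\sum_i\phi_i(x)\theta_i(u)$ has $f^\star=-1$. Since $\rho_K(f)<1$, there are continuous $h_1,\dots,h_K$ such that the open sets
\[
V_i=\{x:\phi_i(x)\theta_i(h_k(x))>0\text{ for some }k\}\subset O_i
\]
cover $X$. Each $h_k(x)$ lies in the support of at most one $\theta_i$, so no point is covered more than $K$ times. Hence $\dim X\le K-1$.
\end{proof}

\end{document}
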